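# The batch-size trade-off of non-convex mini-batch SGD under arbitrary shuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the batch size $B$ affects the worst-case cost of mini-batch SGD on a smooth non-convex sum of $N$ functions visited in arbitrary orders. The answer depends on the smoothness of the components and on the smoothness of their partial sums. If the two constants agree, all batch sizes below a threshold cost the same up to constants. If they are far apart, small batches can pay a penalty proportional to $B^{-1/6}$, and when the noise is below the target accuracy an intermediate batch can beat both SGD and GD polynomially. Our upper bound replaces the component constant in the leading term of the best known rate by the partial-sum constant, which can be $N$ times smaller. The matching lower bounds assume bounded variance, a large enough initial gap and a batch size away from the threshold. They cover every schedule of learning rates that is constant within each epoch and at most $2/L$, where $L$ is the partial-sum constant.

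## 1 Introduction

Our object of study is the finite sum

$$\min_{w\in\mathbb R^d}\Big\{F(w):=\frac1N\sum_{i=1}^N f(w;i)\Big\},\tag{1}$$

with smooth, possibly non-convex components. For $S\subseteq[N]$, write $F_S=\frac1N\sum_{i\in S}f(\cdot;i)$ for the corresponding **partial sum**. The batch size $B$ divides $N$, and $m=N/B$ is the number of batches per epoch.

**Algorithm 1** Mini-batch SGD with arbitrary permutations

> **Input:** a point $w_0$, a batch size $B$, steps $\eta_1,\eta_2,\dots$
> **for** $t=1,2,\dots$ **do**
> &emsp;Cut a permutation of $[N]$ into batches $S_1,\dots,S_m$ of size $B$. Set $g_j=F_{S_j}$ and $x_0=w_{t-1}$.
> &emsp;**for** $j=1,\dots,m$ **do** $\;x_j=x_{j-1}-\eta_t\nabla g_j(x_{j-1})$.
> &emsp;Set $w_t=x_m$.

The usual learning rate, which multiplies the batch average, is $\eta_t/m$. The choice $B=1$ gives SGD, and $B=N$ gives gradient descent (GD).

The manuscript [1] asks what happens for $1<B<N$. It looks for a trade-off between the two extremes and reports that it could not prove one. The obstacle it names is controlling partial sums of gradients when nothing is known about the permutation.

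We answer this question for non-convex problems. Under the smoothness assumption of [1], with bounded variance and a target accuracy below the noise level, there is no worst-case trade-off among the sizes $B\le N/2$. A trade-off appears once the curvature of partial sums is distinguished from the curvature of single components, and we compute it up to constant factors.

### 1.1 Shuffling regimes and earlier work

1. **Generic shuffling.** The permutations are arbitrary. This includes incremental gradient and shuffle once. The standard non-convex rates are in [9, 10]. The best bound we know is that of Koloskova et al. [7]. In the notation of Section 2, for $B=1$ and $\Theta=0$, it is
$$O\Big(\frac{L_{\max}\Delta}{\epsilon^2}\Big(1+N\min\Big\{\frac{\sigma}{\epsilon},\frac{\sigma^2}{\epsilon^2}\Big\}\Big)\Big)\tag{2}$$
component gradients.
2. **Random Reshuffling.** Each epoch draws a fresh uniform permutation. See [9, 10] for non-convex problems, [8] for recent convex results, and [5] for a survey.

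Lower bounds for shuffling methods, such as [4, 12, 13], concern convex or Polyak–Łojasiewicz objectives. Of these, [13] treats mini-batches under random orders. Cai, Lin and Diakonikolas [3] obtain refined, batch-dependent smoothness constants for convex problems. We know of no earlier matching bounds in $B$ for non-convex generic shuffling.

Our main results concern the first regime. One result on the second is included for comparison.

## 2 Our contributions

### 2.1 Assumptions

**Assumption 1 (Smoothness).** *We have $F(w_0)-\inf F\le\Delta$, and for constants $0<L\le L_{\max}$:*

*a) every component $f(\cdot;i)$ has an $L_{\max}$-Lipschitz gradient;*

*b) every partial sum $F_S$ has an $L$-Lipschitz gradient.*

Part a) implies part b) with $L=L_{\max}$, so this assumption excludes no problem covered by [1, 7, 10]. The constant $L$ is often much smaller. For example, let $f(w;i)=\ell_i(\langle a_i,w\rangle)$ with possibly non-convex losses satisfying $|\ell_i''|\le1$. Then we may take $L=\|\frac1N\sum_i a_ia_i^\top\|$ and $L_{\max}=\max_i\|a_i\|^2$. Their ratio is at least $d$ for isotropic data and equals $N$ for orthonormal data.

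**Assumption 2 (Mean bounded variance).** *For all $w$,*
$$V(w):=\frac1N\sum_{i=1}^N\|\nabla f(w;i)-\nabla F(w)\|^2\le\Theta\|\nabla F(w)\|^2+\sigma^2 .$$

### 2.2 Convergence types

A point $w$ is **$\epsilon$-stationary** if $\|\nabla F(w)\|<\epsilon$. The **cost** of a run is the number of component gradients evaluated before its first $\epsilon$-stationary iterate. Inner iterates count.

A schedule $(\eta_t)$ is **admissible** if $0<\eta_t/m\le2/L$ for all $t$. Define
$$\mathcal C(B)=\inf_{\text{admissible schedules}}\ \sup_{\text{problems, permutations}}\ \text{cost},$$
where the problems satisfy Assumptions 1 and 2 in any dimension. The schedule may depend on all the parameters.

We use the quantities
$$\nu^2=\Theta+\frac{\sigma^2}{\epsilon^2},\qquad K=\frac{L_{\max}}L,\qquad M=\min\Big\{\frac NB,\,K\Big\},$$
$$\Gamma=\min\Big\{M\nu^2,\ \ \nu+\big(M\nu^2(1+\nu^2)\big)^{1/6}\Big\}.$$
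Thus $\nu$ is the noise-to-signal ratio at the target accuracy. We assume $\nu>0$.

### 2.3 Generic Shuffling results

**Theorem 3 (The trade-off).** *Let $\Theta=0$ and $\tau\in(0,1)$, and suppose $L\Delta/\epsilon^2\ge C_\tau m$ for a large enough $C_\tau$. Up to factors depending only on $\tau$,*
$$\mathcal C(B)\asymp\frac{L\Delta}{\epsilon^2}\cdot\begin{cases}B&\text{if }(m-1)\nu^2\le1-\tau,\\ N\,\Gamma&\text{if }(m-1)\nu^2\ge1+\tau.\end{cases}$$

The two regimes lie on either side of the batch size $B_*=N\nu^2/(1+\nu^2)$. Theorem 3 follows from the next two results.

**Theorem 4 (Upper bounds).** *Under Assumptions 1 and 2, with any $\Theta\ge0$, the following hold for all permutations.*

*a) If $(m-1)\nu^2\le1-\tau$, the learning rate $1/L$ has cost at most $2BL\Delta/(\tau\epsilon^2)$.*

*b) For any $B$, take a constant step*
$$\eta\le\frac{1}{120\,L\max\{1,\ \nu,\ (M\nu^2(1+\nu^2))^{1/6}\}}.$$
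*Then $\frac1T\sum_{t=0}^{T-1}\|\nabla F(w_t)\|^2<\epsilon^2$ whenever $T\ge3\Delta/(\eta\epsilon^2)$.*

*c) If $m\nu^2\ge1/2$, some admissible constant step has cost $O(N\Gamma L\Delta/\epsilon^2)$.*

**Theorem 5 (Lower bounds).** *Let $\Theta=0$, $\tau\in(0,1)$ and $L\Delta/\epsilon^2\ge C_\tau m$. Then $\mathcal C(B)\ge cBL\Delta/\epsilon^2$ for an absolute constant $c>0$. If also $(m-1)\nu^2\ge1+\tau$, then $\mathcal C(B)\ge c_\tau N\Gamma L\Delta/\epsilon^2$.*

We describe four consequences, all with $\Theta=0$ and $\Delta$ as in Theorem 3.

**A faster rate.** We always have $L\Gamma\le3L_{\max}\min\{\nu,\nu^2\}$, so Theorem 4 recovers (2). As $\epsilon\to0$, it gives $NL\Delta\sigma/\epsilon^3$ in place of $NL_{\max}\Delta\sigma/\epsilon^3$.

**The class of [1].** If $L=L_{\max}$, then for every $B\le N/2$,
$$\mathcal C(B)\asymp\frac{L\Delta}{\epsilon^2}\big(B+N\min\{\nu,\nu^2\}\big).$$
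To see this, take $\tau=1/2$. In the remaining window $\frac12<(m-1)\nu^2<\frac32$, we have $N\Gamma\le N\nu^2\le3B$, so Theorem 4c) matches the first bound of Theorem 5. Hence (2) is tight for this class. For $\epsilon\le\sigma$, no analysis can give a worst-case gain of more than a constant factor from any $B\le N/2$.

**A polynomial penalty for small batches.** If $K\ge N/B\ge2$ and $\epsilon\le\sigma/2$, then
$$\mathcal C(B)\asymp\frac{NL\Delta}{\epsilon^2}\Big[\frac\sigma\epsilon+\Big(\frac NB\Big)^{1/6}\Big(\frac\sigma\epsilon\Big)^{2/3}\Big].$$
Larger batches reduce the *total* number of gradients until $B$ reaches the order of $N\epsilon^2/\sigma^2$.

**An interior optimum.** Let $K=N$ and $N^{-1/2}\ll\nu\ll1$. The cost decreases like $B^{-1/6}$ below $B_*$, drops by a factor of order $\nu^{-2}$ across $B_*$, and then grows linearly. For $\nu=N^{-1/4}$, the costs in units of $L\Delta/\epsilon^2$ are:

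| $B=1$ (SGD) | $B=2\sqrt N$ | $B=N$ (GD) |
|---|---|---|
| $N^{13/12}$ | $N^{1/2}$ | $N$ |

An interior optimum of this kind needs small $\nu$. For $\nu\ge2$, GD is best up to constants.

The full proofs are in the appendix. Here are the ideas.

For Theorem 4b), summation by parts bounds the error of an epoch by $L$ times a path length. We bound that length through a dyadic decomposition, as in the Rademacher–Menshov argument and the analysis of cyclic linear solvers [11]. The new step couples two scales. The variance bound is applied at a few coarse points, and partial-sum smoothness carries it to the fine points. Balancing the two scales gives the exponent $1/6$. Part a) is the familiar relative-error argument for inexact gradients [2, 6], and the case $\Gamma=M\nu^2$ adapts the windows of [7].

For Theorem 5, we make an epoch with a large step travel around a closed loop. The loop gives each group of batches its own location, where a small perturbation cancels its progress. The perturbations barely overlap, so all partial sums stay smooth. A loop with two scales separates the locations using the smallest possible step.

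### 2.4 Random Reshuffling results

With random orders, the polynomial penalty disappears.

**Theorem 6.** *Let $N\ge2$ and let Assumptions 1 and 2 hold. Under Random Reshuffling, take a constant step*
$$\eta\le\frac1{20L\,(1+\ln M+\nu/\sqrt N)}.$$
*Then $\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|^2<\epsilon^2$ whenever $T\ge6\Delta/(\eta\epsilon^2)$.*

## 3 Conclusion

We have found the worst-case cost of non-convex mini-batch SGD under generic shuffling as a function of the batch size. It has a sharp threshold at $B_*$. Below the threshold, the batch size enters only through $\min\{N/B,\,L_{\max}/L\}$, which is why it is invisible in analyses with one smoothness constant.

The lower bounds are proved for $\Theta=0$ and use dimension up to order $N/B$. We leave open the cost for steps that vary within an epoch, the cost in fixed dimension, and the shape of the transition as $\tau\to0$.

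## 4 Appendix

Throughout, $\bar\nu=\max\{1,\nu\}$. Within an epoch, put $u_j=\nabla g_j(x_{j-1})$ and $\alpha=\eta L$. A set used as a subscript denotes a sum, as in $u_J$ and $g_J$. For an integer interval $I=(a,b]$, define
$$x_I=x_a,\qquad d(I)=\max_{a\le c\le b}\|u_{(a,c]}\|.$$
While processing $I$, the iterates stay within distance $\eta\,d(I)$ of $x_I$.

### 4.1 Useful Lemmas

**Lemma 7.** *If $0<hL\le1$ and $x'=x-h(\nabla F(x)+b)$, then*
$$F(x')\le F(x)-\tfrac h2\|\nabla F(x)\|^2+\tfrac h2\|b\|^2.$$

*Proof.* With $v=\nabla F(x)+b$, smoothness gives $F(x')\le F(x)-h\langle\nabla F(x),v\rangle+\frac h2\|v\|^2$. Expand. □

**Lemma 8.** *Let $A_1,A_2,\dots\subseteq[N]$ be disjoint sets of size at most $aN$. Then*
$$\sum_k\|\nabla F_{A_k}(x)-\nabla F_{A_k}(y)\|^2\le4L^2\|x-y\|^2,\tag{3}$$
$$\sum_k\Big\|\nabla F_{A_k}(x)-\tfrac{|A_k|}N\nabla F(x)\Big\|^2\le aV(x).\tag{4}$$
*Moreover, each batch satisfies $\|m\nabla g_j(x)-\nabla F(x)\|^2\le(m-1)V(x)$.*

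*Proof.* Let $\delta_k=\nabla F_{A_k}(x)-\nabla F_{A_k}(y)$. For any choice of signs, grouping the positive and the negative terms gives $\|\sum_k\pm\delta_k\|\le2L\|x-y\|$. Averaging the square over independent uniform signs gives (3). Inequality (4) is Cauchy–Schwarz within each set.

The last claim is trivial for $m=1$. Otherwise put $\delta=m\nabla g_j(x)-\nabla F(x)$. The mean deviation outside the batch is $-\delta/(m-1)$, so
$$V(x)\ge\frac{\|\delta\|^2}m+\frac{m-1}m\cdot\frac{\|\delta\|^2}{(m-1)^2}=\frac{\|\delta\|^2}{m-1}.\qquad\square$$

### 4.2 Upper Bounds (Theorem 4)

**Lemma 9 (Error of one epoch).** *With the step of Theorem 4b), every permutation satisfies*
$$\|u_{(0,m]}-\nabla F(x_0)\|\le\tfrac18\max\{\epsilon,\|\nabla F(x_0)\|\}.$$

*Proof.* Put $G=\max\{\epsilon,\max_j\|\nabla F(x_j)\|\}$, so that $V(x_j)\le\nu^2G^2$ for all $j$.

Let $\bar n$ be the least power of two with $\bar n\ge M$. In this proof $n,r,k$ range over powers of two up to $\bar n$. Let $\mathcal P_n$ consist of the $n$ possibly empty intervals
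$$\big(\lfloor(i-1)m/n\rfloor,\ \lfloor im/n\rfloor\big],\qquad i=1,\dots,n.$$
These partitions form a binary tree. Since $n<2m$, each cell of $\mathcal P_n$ contains at most $\lceil m/n\rceil\le2m/n$ batches.

Call the cells of $\mathcal P_{\bar n}$ leaves. In each leaf, the Lipschitz constants of the $\nabla g_j$ sum to at most $2L$. Indeed, if $M=m$, a leaf holds at most one batch. If $M=K$, the sum is at most $(2m/\bar n)(L_{\max}/m)\le2L$.

Define
$$e_n=\Big(n\sum_{I\in\mathcal P_n}d(I)^2\Big)^{1/2}.$$

*Step 1: freezing the evaluation point.* If $J$ is an initial segment of a cell $I$, then
$$\|u_J-\nabla g_J(x_I)\|\le3\alpha\sum_{\text{leaves }I'\text{ below }I}d(I').\tag{5}$$
To see this, first move each evaluation point to the start of its leaf. This costs at most $2\alpha\,d(I')$ per leaf. The remaining difference equals
$$\sum_{\text{leaves }(a,b]\text{ below }I}\big[\nabla g_{J\cap(b,m]}(x_b)-\nabla g_{J\cap(b,m]}(x_a)\big].$$
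By Assumption 1b), the term of a leaf $I'$ has norm at most $\alpha\,d(I')$. This proves (5).

Now fix $n$. For each $I\in\mathcal P_n$, choose an initial segment $J(I)$ attaining $d(I)$. Each $I$ has $\bar n/n$ leaves, so (5) and Cauchy–Schwarz give
$$\Big(\sum_I\|u_{J(I)}-\nabla g_{J(I)}(x_I)\|^2\Big)^{1/2}\le\frac{3\alpha e_{\bar n}}{\sqrt n}.$$

*Step 2: passing to a coarser scale.* Let $I^k$ be the ancestor of $I$ in $\mathcal P_k$, for $2\le k\le n$. The points $x_{I^k}$ and $x_{I^{k/2}}$ coincide if $I^k$ is a left child. Otherwise their distance is at most $\eta$ times the value of $d$ on the left sibling. Apply (3) to the disjoint sets $J(I)$ below each right child, and sum:
$$\Big(\sum_I\|\nabla g_{J(I)}(x_{I^k})-\nabla g_{J(I)}(x_{I^{k/2}})\|^2\Big)^{1/2}\le\frac{2\alpha e_k}{\sqrt k}.$$

*Step 3: using the variance.* Fix $r\le n$. Apply (4) with $a=2/n$ at each of the $r$ starting points of $\mathcal P_r$. Since $\sum_I(|J(I)|/m)^2\le2/n$, we obtain
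$$\Big(\sum_I\|\nabla g_{J(I)}(x_{I^r})\|^2\Big)^{1/2}\le\sqrt{2/n}\;G\,(1+\nu\sqrt r).$$
By the triangle inequality, the three steps give, for all $r\le n$,
$$e_n\le\sqrt2\,G(1+\nu\sqrt r)+2\alpha\sqrt n\sum_{r<k\le n}\frac{e_k}{\sqrt k}+3\alpha e_{\bar n}.\tag{6}$$

*Step 4: solving the recursion.* Set
$$Q=\max\{\bar\nu,(\bar n\nu^2\bar\nu^2)^{1/6}\},\qquad b_n=\max\{\bar\nu,\ Q(n/\bar n)^{1/4}\},\qquad Z=\max_n\frac{e_n}{b_n}.$$
Then $1\le b_n\le b_{\bar n}=Q$. Since $\bar n<2M$, the step condition gives $\alpha Q\le1/100$.

In (6), take the largest power of two $r\le\min\{n,b_n^2/\nu^2\}$. The first term is at most $2\sqrt2\,Gb_n$, and the last is at most $3\alpha QZb_n$.

The middle term vanishes if $r=n$. Otherwise $r>b_n^2/(2\nu^2)$. We also have $b_r=\bar\nu$. This is clear if $Q=\bar\nu$, and otherwise it follows from
$$Q^4r/\bar n\le Q^6/(\bar n\nu^2)=\bar\nu^2\le\bar\nu^4.$$
Hence $b_k\le\bar\nu(k/r)^{1/4}$ for $k\ge r$. Using $\sum_{i\ge1}2^{-i/4}<5.3$, the middle term is at most
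$$10.6\,\alpha Z\bar\nu\sqrt{n/r}\ \le\ \frac{15\,\alpha Z\nu\bar\nu\sqrt n}{b_n}\ \le\ 15\,\alpha QZb_n.$$
The last inequality uses $\nu\bar\nu\sqrt n\le Q^3\sqrt{n/\bar n}\le Qb_n^2$.

Therefore $Z\le2\sqrt2\,G+0.18Z$. It follows that $Z\le4G$ and $\alpha e_{\bar n}\le0.04\,G$.

Finally, $\sum_{\text{leaves}}d(I')\le e_{\bar n}$. So (5) bounds the error of the epoch by $0.12\,G$. Also $\|\nabla F(x_j)-\nabla F(x_0)\|\le0.04\,G$ for all $j$, which gives $0.96\,G\le\max\{\epsilon,\|\nabla F(x_0)\|\}$. The lemma follows. □

*Proof of Theorem 4.* a) At a point that is not $\epsilon$-stationary, $V\le\nu^2\|\nabla F\|^2$. By Lemmas 7 and 8, a step from such a point decreases $F$ by at least $\tau\epsilon^2/(2L)$. Each step costs $B$ gradients.

b) Lemmas 7 and 9 give
$$F(w_{t+1})\le F(w_t)-\frac{63\eta}{128}\|\nabla F(w_t)\|^2+\frac{\eta\epsilon^2}{128}.$$
After summing, the average squared gradient norm is at most $\frac{128\Delta}{63\eta T}+\frac{\epsilon^2}{63}<\epsilon^2$.

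c) If $M\nu^2\ge1/64$, the maximum in b) is $O(\Gamma)$, and b) gives the claim.

Otherwise $m\nu^2\ge1/2$ forces $M=K$. Also $\nu<1/8$ and $\Gamma=K\nu^2$. Put $W=\lceil64\nu^2m\rceil\le m$, and cut each epoch into consecutive windows of between $W$ and $2W$ batches. A window $I$ contains a fraction $a\in[64\nu^2,132\nu^2]$ of the data. Take the admissible step $\eta=1/(1320\,\nu^2L_{\max})$, so that $\eta aL_{\max}\le1/10$.

Suppose $G:=\|\nabla F(x_I)\|\ge\epsilon$. By (4), the noise at $x_I$ of any initial segment of $I$ has norm at most $\sqrt a\,\nu G\le aG/8$. Moving the evaluation points to $x_I$ costs at most $aL_{\max}\eta\,d(I)\le d(I)/10$. Thus $d(I)\le\frac98aG+d(I)/10$, so $d(I)\le\frac54aG$ and
$$\|u_I-a\nabla F(x_I)\|\le aG/4.$$
By Lemma 7, the window decreases $F$ by at least $\frac{15}{32}\eta a\epsilon^2$, using $aN$ gradients. The cost is therefore at most $3N\Delta/(\eta\epsilon^2)=O(N\Gamma L\Delta/\epsilon^2)$. □

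### 4.3 Lower Bounds (Theorem 5)

**Normalization.** All our instances start at the origin and have $F=\phi(z)$ for one coordinate $z$. The derivative $\phi'$ equals $-1$ on $(-\infty,D]$, rises linearly to $0$ on $[D,D+1]$, and vanishes afterwards.

Call such an instance **$C$-normalized**, for $C\ge1$, if its partial sums are $C$-smooth and its components $\hat f(\cdot;i)$ are $CK$-smooth. Suppose also that $V\le\nu^2$, and set
$$f(w;i)=\frac{C\epsilon^2}{L}\,\hat f\Big(\frac{Lw}{C\epsilon};i\Big),\qquad D=\frac{L\Delta}{C\epsilon^2}-\frac12 .$$
This problem satisfies Assumptions 1 and 2 with $\Theta=0$. Its step $\eta$ corresponds to the normalized step $\eta L/C$. No point with $z\le D$ is $\epsilon$-stationary.

From now on we use normalized steps. We compute trajectories as if $\phi'\equiv-1$, which is valid until $z$ exceeds $D$. Each construction has a threshold $\eta_*$. An epoch is **long** if its step is at least $\eta_*$, and **short** otherwise. The runs are deterministic, so a rule that chooses each order from the current point and step defines a fixed sequence of permutations.

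**Lemma 10 (Near the threshold).** *Let $(m-1)\nu^2\ge1+\tau$. For each schedule there are an $O_\tau(1)$-normalized instance with $V\le\nu^2$ and permutations under which $z$ gains at most $O_\tau(m/M)$ in each epoch.*

*Proof.* Use coordinates $(z,s)$. Choose $\beta>0$ with $(1+2\beta)^2(1+4\beta^2)\le1+\tau$. Put $R=1/M$ and $\eta_*=3mR/\beta$. Define
$$a_1=(e_z-\beta e_s)/m,\qquad a_j=(e_z-2\beta e_s)/m\quad(j\ge2).$$
Let $A_j=(A_{j,1},\dots,A_{j,m})$ have $j$-th entry $a_j$ and all other entries $-a_j/(m-1)$. Its entries sum to zero. In the norm $|A|^2=m\sum_i\|A_i\|^2$ on such tuples, $|A_j|^2\le(1+4\beta^2)/(m-1)$.

We first prescribe the trajectory.

- A long epoch uses the order $1,\dots,m$. It moves by $(\eta\beta/m)e_s$ in the first step and by $(2\eta\beta/m)e_s$ in each later step. We *mark* the pairs $(x_{j-1},j)$ for $j\ge2$.
- A short epoch uses the order $2,\dots,m,1$, with batch gradients $-e_z/m+A_{1,i}$. The coordinate $z$ increases monotonically by $\eta$. The coordinate $s$ decreases by $\eta\beta/m<3R$ and then returns.

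Marked points are at least $3R$ apart. If $s_0$ is the value of $s$ at an epoch boundary, earlier marks have $s\le s_0-6R$ and later marks have $s\ge s_0+3R$. So every unmarked evaluation point is at distance at least $3R$ from all marks.

Take a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and satisfies $|h\chi'(h)|\le\beta$. It exists because $\int_0^1dh/h=\infty$. Define
$$g_i(w)=\frac{F(w)}m+\langle A_{1,i},w\rangle+\sum_{\text{marked }(x,j)}\langle A_{j,i}-A_{1,i},\,w-x\rangle\,\chi\Big(\frac{\|w-x\|}R\Big),$$
and let every component of batch $i$ equal $mg_i$. Then $\sum_ig_i=F$, and the algorithm follows the prescribed trajectory.

At any point, the tuple $(\nabla g_i-\nabla F/m)_i$ is a convex combination of $A_1$ and some $A_j$, plus an error of norm at most $\beta|A_j-A_1|$. Its squared norm is $V$. Hence $V\le(1+\tau)/(m-1)\le\nu^2$.

The perturbations have disjoint supports, and $\sum_i\|A_{j,i}-A_{1,i}\|=O(1/m)$. So the partial sums are $O_\tau(1+1/(mR))=O_\tau(1)$-smooth, and the components are $O_\tau(1+1/R)=O_\tau(K)$-smooth. □

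**Groups.** In the remaining constructions, the batches are divided into groups. Suppose a group has $p$ batches, and so holds a fraction $a=p/m$ of the data. Assigning it a function $G$ means that all its components equal $G/a$. Each of its batches then has $g_j=G/p$.

Every partial sum is a combination of the group functions with coefficients in $[0,1]$. If the group functions have the form $G=\lambda F+R$ and sum to $F$, then
$$V\le2\sum_{\text{groups}}\Big[a\Big(\frac\lambda a-1\Big)^2+\frac{\|\nabla R\|^2}a\Big].\tag{7}$$

Fix a smooth even function $\kappa:\mathbb R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals $1$ outside $(-1,1)$. Fix smooth $1$-periodic functions $\omega_+,\omega_-$ with $\omega_+'=1$ on $[0,\frac12]$ and $\omega_-'=1$ on $[\frac12,1]$. At every point, at least one of them has derivative $1$.

**Lemma 11 (Large noise).** *Let $\nu\ge1$ and $m\ge2$. There is an $O(1)$-normalized instance with $V=O(\nu^2)$ such that, for every schedule with $\eta_t\le2m$, suitable permutations keep $z=O(1+T/\nu)$ during the first $T$ epochs.*

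*Proof.* Use coordinates $(z,\rho)$ and put $\eta_*=1/\nu$.

If $m\ge4$, form four groups, each holding at least $1/8$ of the data. With $H=\omega_{\operatorname{sign}\rho}(z)\kappa(\rho)$, assign
$$G_{\rm up}=-\nu\rho,\qquad G_{\rm down}=\nu\rho,\qquad G_1=F+H,\qquad G_{\rm idle}=-H.$$
A short epoch uses the order idle, 1, up, down. It adds $\eta$ to $z$. A long epoch uses idle, up, 1, down if $\omega_+'(z)=1$, and idle, down, 1, up otherwise. Group 1 is then evaluated at $\rho=\pm\eta\nu$, where its gradient vanishes, so $z$ does not move. Every epoch ends with $\rho=0$.

If $m\in\{2,3\}$, take a $96$-periodic $\omega$ with Lipschitz derivative such that $0\le1-\omega'\le4$, and $\omega'=1$ on $[0,48]$. For example, $1-\omega'$ can be a triangle of height $4$ over $[48,96]$. With $H=\omega(z)\kappa(\max\{\rho,0\})$, put
$$g_1=-\nu\rho-H,\qquad g_2=F+\nu\rho+H,$$
and $g_3=0$ if there is a third batch. Short epochs use the order $2,1$ and add $\eta<1/\nu$ to $z$. Long epochs use the order $1,2$ and add $\eta(1-\omega'(z))\in[0,24]$. Both end with $\rho=0$.

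Each interval $[96i,96i+48]$ is therefore entered within its first half. Inside it, only short epochs move $z$. Crossing it takes at least $24\nu$ epochs.

In both constructions the components are $O(1)$-smooth and have gradients of size $O(\nu)$. □

**Lemma 12 (A loop with two scales).** *Let $k$ divide $n$, with*
$$4k\le n,\qquad 4n\le m,\qquad \bar\nu k^{3/2}\le8n\nu^2.$$
*There is an $O(1)$-normalized instance with $V=O(\nu^2)$ such that, for every schedule, suitable permutations let $z$ gain at most*
$$\eta_*=\frac{\max\{1,n/K\}}{\bar\nu^{1/2}k^{1/4}}$$
*in each epoch.*

*Proof.* Put $r=\bar\nu k/n$ and $q=\bar\nu^{1/2}k^{1/4}/n$. Then
$$\frac1n\le q\le r,\qquad \frac1{nq\eta_*}=\frac{q\sqrt k}{r\eta_*}=\min\{1,K/n\}=:\Lambda.\tag{8}$$

*The loop.* Besides $z$, use coordinates $v=(\rho,u,y)\in\mathbb R\times\mathbb R^{n/k}\times\mathbb R^n$. Let $(E_b)$ and $(e_j)$ be the standard bases of the last two factors, indexed cyclically. For $0\le i<k$, set
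$$c_{bk+i}=r\Big(\cos\frac{\pi i}{2k}\,E_b+\sin\frac{\pi i}{2k}\,E_{b+1}\Big),\qquad v_j=(r,\,c_j,\,qe_j).$$
Then $v_n=v_0$, $\|c_j\|=r$ and $\|c_j-c_{j-1}\|\le2\bar\nu/n$. The coordinate $u$ turns to a new direction every $k$ steps, and $y$ does so at every step.

*Cutoffs.* For a compact convex set $A\subseteq\operatorname{conv}\{v_j\}$ and $0<\delta\le r$, define
$$\chi_{A,\delta}(v)=\kappa\Big(\frac\rho{\eta_*r}\Big)\Big[1-\kappa\Big(\frac{100\operatorname{dist}(rv/\rho,\,A)^2}{\delta^2}\Big)\Big],$$
with value $0$ at $\rho=0$. This function vanishes near $\rho=0$. On $\pm\eta A$ it has value $1$ and gradient $0$, for every $\eta\ge\eta_*$.

Put $h=|\rho|/r$. On the support, $h\ge\eta_*/2$, $\operatorname{dist}(rv/\rho,A)\le\delta/10$ and $\|v\|\le2hr$. There the map $v\mapsto rv/\rho$ has first derivative $O(1/h)$ and second derivative $O(1/(h^2r))$. The squared distance to a convex set has a $2$-Lipschitz gradient, and the first factor varies only where $h\le\eta_*$. The chain rule therefore gives a Lipschitz gradient and, with constants independent of dimension,
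$$\|\nabla\chi_{A,\delta}\|=O\Big(\frac1{h\delta}\Big),\qquad\|\nabla^2\chi_{A,\delta}\|=O\Big(\frac1{h^2\delta^2}\Big)\ \text{ almost everywhere}.\tag{9}$$

We use a fine and a coarse family:
$$\psi_j=\chi_{[v_{j-1},v_j],\,q},\qquad\Psi_j=\chi_{\operatorname{conv}\{v_{j-1},v_j,v_{j+1}\},\,r}.$$
The $y$-projections of non-adjacent segments are at distance at least $q$. So each point lies in the supports of at most two $\psi_j$.

On each triangle, $u$ is supported on at most three consecutive coordinates, whose sum is at least $r$. Two triangles with disjoint coordinate sets are at distance at least $r\sqrt{2/3}$. So each point lies in the supports of $O(k)$ of the $\Psi_j$.

*The functions.* Let $p=\lfloor m/(4n)\rfloor\ge m/(8n)$. The groups "up" and "down" get $kp$ batches each, and "idle" gets $p$. Together they hold a fraction at most $3k/(4n)\le3/16$ of the data. Split the remaining batches as evenly as possible into groups $1,\dots,n$. Each gets at least $p$ batches. Let $\lambda_j\le2/n$ be the share of group $j$ among these remaining batches.

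With $\ell=\eta_*q$, define
$$H_j=\lambda_j\,\ell\,\omega_{\operatorname{sign}\rho}(z/\ell)\,\psi_j,\qquad Y_j=q\,y_j\Psi_j,\qquad U_j=\langle c_{j-1}-c_j,\,u\rangle\cdot\begin{cases}1,&\nu\ge1,\\ \psi_j,&\nu<1.\end{cases}$$
Assign
$$G_j=\lambda_jF+H_j+U_j+Y_{j-1}-Y_j,\qquad G_{\rm idle}=-\sum_j(H_j+U_j),$$
$$G_{\rm up}=-\langle v_0,v\rangle,\qquad G_{\rm down}=\langle v_0,v\rangle.$$
These functions sum to $F$.

*The trajectory.* We show that every epoch starts and ends at $v=0$. The idle group always goes first, and its gradient is zero there.

A short epoch continues with $1,\dots,n$, up, down. Groups $1,\dots,n$ are processed at $\rho=0$, where all cutoffs vanish. The linear terms sum to zero over the epoch. So $v$ returns to $0$, and $z$ gains $\eta<\eta_*$.

In a long epoch with $\omega_+'(z/\ell)=1$, continue with up, $1,\dots,n$, down. The up group moves $v$ to $\eta v_0$. On the segment $\eta[v_{j-1},v_j]$, the cutoffs $\psi_j,\Psi_{j-1},\Psi_j$ equal $1$ and have zero gradient. Hence
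$$\partial_zG_j=0,\qquad\nabla_vG_j=v_{j-1}-v_j.\tag{10}$$
Group $j$ therefore moves along this segment from $\eta v_{j-1}$ to $\eta v_j$. The down group returns $v$ to $0$.

In the other long epochs $\omega_-'(z/\ell)=1$. Continue with down, $n,\dots,1$, up. Now (10) holds on $-\eta[v_{j-1},v_j]$, and group $j$ moves from $-\eta v_j$ to $-\eta v_{j-1}$. In both cases $z$ stays fixed throughout.

*Smoothness.* By (8) and (9), $H_j$ has gradient $O(1/n)$ and Hessian $O(1/(n\ell))=O(\Lambda)$.

If $\nu<1$, the same bounds hold for $U_j$. Indeed, since $\|c_{j-1}\|=\|c_j\|$, we have $|\langle c_{j-1}-c_j,c\rangle|\le\frac12\|c_{j-1}-c_j\|^2$ for $c\in[c_{j-1},c_j]$. So the linear factor of $U_j$ is $O(hq/n)$ on the support of $\psi_j$, and (9) gives the claim. If $\nu\ge1$, the $U_j$ are linear, have gradients $O(\nu/n)$, and sum to zero.

Next, $\|\nabla Y_j\|=O(q)$. For any coefficients $|t_j|\le1$, apply Cauchy–Schwarz over the $O(k)$ active indices to get
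$$\Big\|\nabla^2\sum_jt_jY_j\Big\|=O\Big(\frac{q\sqrt k}{hr}+\frac{q\sqrt k\,\|y\|}{h^2r^2}\Big)=O(\Lambda).$$
At most two $\psi_j$ are active at any point. Hence every partial sum is $O(1+\Lambda)=O(1)$-smooth. Each group holds a fraction at least $1/(8n)$ of the data, so every component is $O(1+n\Lambda)=O(K)$-smooth.

*Variance.* The contributions to (7) are:

| Source | Contribution |
|---|---|
| unequal shares of $F$ | $O(k/n)$ |
| up and down groups | $O(r^2n/k)=O(\bar\nu^2k/n)$ |
| terms containing $\psi_j$, including the idle group | $O(1/n)$ |
| the $Y_j$ | $O(nkq^2)=O(\bar\nu k^{3/2}/n)$ |
| the linear $U_j$, when $\nu\ge1$ | $O(\nu^2)$ |

Each is $O(\nu^2)$ by the hypotheses on $k$ and $n$. □

*Proof of Theorem 5.* For the first bound, let all components equal $F$. Each step adds at most $2$ to $z$, so at least $D/2$ steps are needed.

For the second bound, it suffices to find a normalized instance with $V\le\nu^2$ on which
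$$z=O_\tau(1+T/\Gamma)\quad\text{during the first }T\text{ epochs}.\tag{11}$$
Indeed, $(m-1)\nu^2\ge1$ implies $\Gamma\ge1/m$. So for large enough $C_\tau$, (11) forces $\Omega_\tau(\Gamma D)$ complete epochs before $z$ exceeds $D$.

Suppose first that $m\nu^2\ge256$, and allow $V\le C_0\nu^2$ for an absolute constant $C_0\ge1$. There are three cases.

- **$\nu\ge\sqrt M$.** Then $\Gamma\le3\nu$, and Lemma 11 gives (11).
- **$M\nu^2\le1$.** Then $M=K$ and $\nu\le1$. Apply Lemma 12 with $k=1$ and $n=\lceil4/\nu^2\rceil$. It gives $1/\eta_*\ge K\nu^2/5\ge\Gamma/5$.
- **$M^{-1/2}<\nu<M^{1/2}$.** Then $m>\nu^2\ge256/m$, so $m>16$. Let $n$ be the largest power of two not exceeding $\max\{4,M/4\}$. Then $4n\le m$ and $M/8\le n\le4M$. Let $k$ be the largest power of two not exceeding $\min\{n/4,(M\nu^2/\bar\nu)^{2/3}\}$. Since $1\le(M\nu^2/\bar\nu)^{2/3}\le M$, we have $k\asymp(M\nu^2/\bar\nu)^{2/3}$. Lemma 12 applies and gives $1/\eta_*\asymp(M\nu^2\bar\nu^2)^{1/6}=\Omega(\Gamma)$.

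It remains to remove $C_0$. If $m\nu^2\ge256\,C_0$, apply the above with $\nu/\sqrt{C_0}$ in place of $\nu$. This reduces $\Gamma$ by a factor of at most $C_0$. If $m\nu^2<256\,C_0$, then $\Gamma\le M\nu^2=O(M/m)$, and Lemma 10 gives (11). □

### 4.4 Random Reshuffling (Theorem 6)

*Proof of Theorem 6.* Condition on the start $x_0$ of an epoch, and write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Put
$$G=\|\nabla F(x_0)\|,\qquad s^2=\frac{V(x_0)}{N-1},\qquad H=1+\ln M,$$
$$\delta_j=u_j-\nabla g_j(x_0),\qquad E=\max_j\|\delta_{(0,j]}\|_2.$$
Before step $j$, there are $i=m-j+1$ batches left. The variance formula for sampling without replacement [9, Lemma 1] says that the sum of $k$ of the $N$ centered gradients has second moment $k(N-k)V(x_0)/(N-1)$. Hence
$$\|x_{j-1}-x_0\|_2\le\eta\big(G+E+s\sqrt{i/m}\big).\tag{12}$$

Given the unordered partition into batches and the first $j-1$ batches, the next batch is uniform among the $i$ that remain. Let $\theta_i=\min\{1/i,K/m\}$. Assumption 1 and (3) give
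$$\|\mathbb E[\delta_j\mid\text{past}]\|\le L\theta_i\|x_{j-1}-x_0\|,\qquad\mathbb E[\|\delta_j\|^2\mid\text{past}]\le4L^2\theta_i\|x_{j-1}-x_0\|^2.$$
We also have $\sum_i\theta_i\le H$, $\sum_i\theta_i\sqrt{i/m}\le2$ and $\sum_i\theta_i\,i/m\le1$.

Split $\delta_{(0,j]}$ into its conditional means and its orthogonal martingale differences. Then (12) yields
$$E\le\alpha\big[(H+2\sqrt H)(G+E)+4s\big].$$
Since $3\alpha H\le1/5$, we get $E\le G/4+5\alpha s$. Using $100\alpha^2\Theta/N\le1/4$,
$$E^2\le\frac{G^2}8+\frac{100\alpha^2(\Theta G^2+\sigma^2)}N\le\frac38G^2+\frac{100\alpha^2\sigma^2}N.$$
Apply Lemma 7 to the whole epoch, take expectations and sum over epochs:
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|^2\le\frac{16\Delta}{5\eta T}+\frac{160\alpha^2\sigma^2}N\le\frac8{15}\epsilon^2+\frac25\epsilon^2<\epsilon^2.\qquad\square$$
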